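\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{List Reconstruction in the Sum-Rank Metric:\\ When List Size Two Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vu, Wang and Vu showed that three binary Hamming balls whose radius exceeds half the minimum distance by a constant share only polynomially many points, although two can share exponentially many. So polynomially many reads suffice for a list of size two. We determine how far this collapse extends in the sum-rank metric on $\ell$ blocks of $n\times n$ matrices over $\F_q$, which for $n=1$ is the Hamming metric. For fixed $q,n$ and even distance $\beta\ell$ with $0<\beta\le1$, the least list size at which the collapse occurs is exactly $q^{\lfloor n/2\rfloor}+1$. For a single block, with radius $\alpha n$, even distance $\beta n$ and $0<\beta/2\le\alpha\le\beta\le1/2$, the worst-case number of reads for a fixed list size $L\ge2$ is $q^{Fn^2+O(n)}$, where $F=2\alpha-\beta+\alpha(\beta-\alpha)/\lceil\log_qL\rceil$. For $2\le L\le q$ we find the exponent for all $0<\beta\le1$ and $\beta/2\le\alpha<1$.
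\end{abstract}

\section{Introduction}
Let $\Sigma=\F_q^{n\times n}$. A word $x\in\Sigma^\ell$ consists of blocks $x^{(1)},\ldots,x^{(\ell)}$, and the sum-rank distance is $d(x,y)=\sum_j\rk(x^{(j)}-y^{(j)})$. This metric comes from network coding~\cite{NU}. It is the Hamming metric when $n=1$ and the rank metric when $\ell=1$. Writing $B_r(x)$ for the ball of radius $r$ around $x$, we put
\[
N_r^{(\ell,n)}(m,k)=\max_{\substack{x_1,\ldots,x_m\in\Sigma^\ell\\ d(x_i,x_j)\ge k,\ i\ne j}}\left|\bigcap_{i=1}^mB_r(x_i)\right|,
\]
with value $0$ if there are no such centers. In Levenshtein's reconstruction model~\cite{Lev}, a decoder receives distinct reads within distance $r$ of a codeword. Then $N_r^{(\ell,n)}(m,k)+1$ is the least number of reads that leaves at most $m-1$ candidates in every code of minimum distance at least $k$.

In the Hamming metric, two balls were treated by Levenshtein~\cite{Lev}, three binary balls by Yaakobi and Bruck~\cite{YB}, and more balls and larger alphabets by Junnila et al.~\cite{JLL,JLLP}. Vu, Wang and Vu~\cite{VWV} found the exponential rate for three binary balls when $r$ and $k$ are linear in the length. They also found a collapse in the critical window $k=2t$, $r=t+C$, with $C$ fixed. There two balls can share $\binom{2t}{t}$ points, but three share only $O(\ell^{3C})$.

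Less is known for matrices. Gadouleau and Yan~\cite{GY} computed the intersection of two tangent rank-metric balls, which has order $q^{2t^2}$ for radius $t$. They also showed that a triple intersection is not determined by the pairwise distances. One of their examples has three tangent balls of radius one with three common points. Reconstruction in Grassmann graphs was studied in~\cite{YSLB}. For a single read, exponential lists at half the minimum distance were constructed by Wachter-Zeh~\cite{WZ} and, using subfields, by Raviv and Wachter-Zeh~\cite{RW}. We know of no earlier determination of the maximum for three or more balls.

The rate in~\cite{VWV} is exact, and the degree $3C$ is easily seen to be tight. In this paper, we ask how far the collapse extends beyond $n=1$. For $m\ge3$, the answer is governed by
\[
s=\lceil\log_q(m-1)\rceil .
\]
At the critical radius $r=t$ we prove an upper bound that is attained under a divisibility and a length condition (Theorem~\ref{thm:exact}). For example, if $s\mid t$ and $2t\le n$, then
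\[
N_t^{(1,n)}(m,2t)=q^{t^2/s}\prod_{j=1}^{t/s}(1+q^{-js}).
\]
Up to a constant factor, the third ball only takes the square root of the two-ball intersection. The next $q-2$ balls change nothing. For fixed $q,n$ and $2t=\beta\ell$ with $0<\beta\le1$, polynomially many reads suffice in the critical window if and only if the list size is at least $q^{\lfloor n/2\rfloor}+1$ (Theorem~\ref{thm:window}). So list size two works precisely when $n=1$.

We then study the rank metric with $m$ fixed, $r=\alpha n$ and even $k=\beta n$, where $0<\beta\le1$ and $\beta/2\le\alpha<1$. Theorem~\ref{thm:rate} gives an explicit lower bound on the exponent and shows that it is tight if $m\le q+1$, $\beta\le1/2$, $\alpha\ge\beta$ or $\alpha=\beta/2$. In particular, it is always tight for three balls. The remaining range stays open, and we show that the formula fails in part of it.

Our constructions take scalars of norm one in $\F_{q^{2s}}$ as centers and conjugations as reads. For the upper bounds, a random procedure guesses a read one vector at a time and outputs each read with large probability. This way of counting is familiar from the satisfiability coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}. The main point here is that one correct guess forces many further vectors.

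\section{Problem Setup and Reduction to Kernels}
Throughout, $m\ge3$, $k=2t\ge2$ and $r\ge t$; for $r<t$ the balls are disjoint. We begin with one block. Let $V=\F_q^n$, let $X_1,\ldots,X_m,Y$ be linear maps on $V$, and choose subspaces $K_i\subseteq\ker(Y-X_i)$. For a subspace $D$ and $i\ne j$, set
\[
T_{ij}=\{v\in V:(X_i-X_j)v\in(Y-X_j)D\}.
\]
This subspace depends on $Y$ only through its restriction to $D$.

\begin{lemma}[Forced vectors]\label{lem:forced}
The space $T_{ij}$ contains $K_i\cap(K_j+D)$, with codimension at most
\begin{multline*}
\codim K_i+\codim K_j-\rk(X_i-X_j)\\-\codim(K_i+K_j+D).
\end{multline*}
In particular, this number is nonnegative.
\end{lemma}
\begin{proof}
Let $v=v'+z\in K_i$ with $v'\in K_j$ and $z\in D$. Then $(X_i-X_j)v=(Y-X_j)v=(Y-X_j)z$, so $v\in T_{ij}$. Since $Y-X_j$ vanishes on $K_j$,
\[
\dim T_{ij}\le n-\rk(X_i-X_j)+\dim(K_j+D)-\dim K_j .
\]
Now subtract the dimension of $K_i\cap(K_j+D)$, which is $\dim K_i+\dim(K_j+D)-\dim(K_i+K_j+D)$.
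\end{proof}

Call $D$ \emph{closed} if $K_i\cap(K_j+D)\subseteq D$ for all $i\ne j$. Equivalently, the images $\bar K_i$ of the $K_i$ in $V/D$ meet pairwise in zero. The space $Z=\sum_iK_i$ is closed.

\begin{lemma}[Gap between closed subspaces]\label{lem:gap}
Let $D\subseteq D'\subseteq Z$ with $D$ and $D'$ closed. Suppose that $K_1+K_i+D=Z$ for all $i\ge2$ and that $K_2\cap D'\not\subseteq D$. Then
\[
\dim(K_2+D')\ge\dim(K_2+D)+s .
\]
\end{lemma}
\begin{proof}
Put $S=D'/D$ and take a nonzero $v\in\bar K_2\cap S$. For each $i\ge2$, write $v=u_i+v_i$ with $u_i\in\bar K_1$ and $v_i\in\bar K_i$. As $D'$ is closed, $u_i\in\bar K_1\cap(\bar K_i+S)\subseteq S$. The $v_i$ are nonzero because $v\notin\bar K_1$, and so they are distinct. Hence $\bar K_1\cap S$ contains $m-1$ distinct vectors $u_i$ and has dimension at least $s$. It meets $\bar K_2$ in zero, so $\dim(\bar K_2+S)\ge\dim\bar K_2+s$.
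\end{proof}

We will build a random linear map on a growing domain $D$, starting from $D=0$. A \emph{move} extends the map linearly to one more vector $v$. There are $m^2+1$ types.
\begin{itemize}
\item A \emph{blind move} takes the first $v\notin D$ in a fixed order and gives it a uniform value.
\item A \emph{single move} for $i$ takes $v$ uniform in $V\setminus D$ and gives it the value $X_iv$.
\item A \emph{double move} for $(i,j)$ computes $T_{ij}$ from the current map, takes $v$ uniform in $T_{ij}\setminus D$, and gives it the value $X_iv$. It aborts if this set is empty.
\end{itemize}
If the current map agrees with $Y$, then a single or double move preserves this whenever $v\in K_i$.

\section{Counting Medians at the Critical Radius}
\subsection{Bounding the number of medians}
Call $Y$ a \emph{median} of $X_1,\ldots,X_m$, which need not be distinct, if
\[
\rk(Y-X_i)+\rk(Y-X_j)=\rk(X_i-X_j)\quad(i\ne j).
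\]
As $m\ge3$, these equations determine the numbers $t_i=\rk(Y-X_i)$, which are therefore the same for all medians. For an integer $x\ge0$, define
\[
P(x)=\prod_{j=1}^{\lfloor x/s\rfloor}(q^x+q^{x-js}).
\]

\begin{lemma}[Number of medians]\label{lem:median}
If a median exists, there are at most $P(\min_it_i)$ of them.
\end{lemma}
\begin{proof}
Relabel so that $x=t_2$ is the minimum. Consider the procedure that makes a double move whenever some $T_{ij}\not\subseteq D$, and otherwise makes a single move for the index $2$. It suffices to show that it outputs each median $Y$ with probability at least $1/P(x)$.

Take $K_i=\ker(Y-X_i)$. The number in Lemma~\ref{lem:forced} equals $-\codim(K_i+K_j+D)$. Hence $K_i+K_j=V$, and $T_{ij}=K_i\cap(K_j+D)$ as long as the current map agrees with $Y$. So double moves never err, and single moves occur exactly at closed $D\ne V$.

At a closed $D$, the $\bar K_i$ are pairwise complementary in $V/D$. Since $m\ge3$, they have a common dimension $h$, and $\dim V/D=2h$. Also $h=\codim(K_2+D)\le x$. If $h>0$, the single move picks a vector of $K_2$ with probability
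\[
\frac{q^{n-x}(1-q^{-h})}{q^n(1-q^{-2h})}=\frac1{q^x+q^{x-h}} .
\]
When it does, Lemma~\ref{lem:gap} shows that $h$ has dropped by at least $s$ at the next closed domain. By induction on $h$, the probability of completing $Y$ from $D$ is at least $\prod_{j=1}^{\lfloor h/s\rfloor}(q^x+q^{x-js})^{-1}\ge1/P(x)$.
\end{proof}

\subsection{Canonical centers}\label{sec:centers}
Let $\sigma\ge s$ and $Q=q^\sigma$. Since $m\le Q+1$, there are distinct $\lambda_1=1,\lambda_2,\ldots,\lambda_m\in\F_{Q^2}$ with $\lambda_i^{Q+1}=1$. Regard $W=\F_{Q^2}^{\,\nu}$ as an $\F_q$-space of dimension $2\sigma\nu$, and let the centers be the multiplications by the $\lambda_i$. Their differences are invertible. The \emph{conjugation} attached to an $\F_{Q^2}$-basis $w_1,\ldots,w_\nu$ is the $\F_q$-linear map
\[
\textstyle\sum_l\xi_lw_l\longmapsto\sum_l\xi_l^Qw_l .
\]

\begin{lemma}[Conjugations are medians]\label{lem:conj}
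Every conjugation has distance $\sigma\nu$ from every center. If $\sigma=s$, there are exactly $P(s\nu)$ conjugations.
\end{lemma}
\begin{proof}
The map $\xi\mapsto\xi^{Q-1}$ sends $\F_{Q^2}^*$ onto the $(Q+1)$-th roots of unity. So $\xi^Q=\lambda_i\xi$ has $Q$ solutions, and a conjugation agrees with $\lambda_i$ on a subspace of dimension $\sigma\nu$. Its fixed space is the $\F_Q$-span of the basis, and this span determines it. The number of such spans is the classical quotient
\[
\frac{|\mathrm{GL}_\nu(Q^2)|}{|\mathrm{GL}_\nu(Q)|}=\prod_{j=0}^{\nu-1}(Q^\nu+Q^j),
\]
which is $P(s\nu)$ when $\sigma=s$.
\end{proof}

A block-diagonal sum with the case $\nu=1$ gives, for every $\sigma\ge s$,
\begin{equation}\label{eq:pad}
N_{r+\sigma}^{(1,n+2\sigma)}(m,k+2\sigma)\ge N_r^{(1,n)}(m,k).
\end{equation}

\subsection{The exact value}
\begin{theorem}[Intersection at the critical radius]\label{thm:exact}
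Let $\tau$ be the largest multiple of $s$ not exceeding $\min\{t,n/2\}$. If $\tau=0$, then $N_t^{(\ell,n)}(m,2t)\le1$. Otherwise
\[
N_t^{(\ell,n)}(m,2t)\le P(\tau)^{t/\tau},
\]
with equality whenever $\tau\mid t$ and $t\le\ell\tau$.
\end{theorem}
\begin{proof}
A common point of the balls makes all triangle inequalities between it and two centers tight. So each of its blocks is a median of the corresponding blocks of the centers. Let $\mu_j$ be the least distance from a median to a center in block $j$. Then $\mu_j\le n/2$ and $\sum_j\mu_j\le t$. By Lemma~\ref{lem:median}, there are at most $\prod_jP(\mu_j)$ common points. If $\tau=0$, every factor is $1$.

Let $\tau>0$ and $1\le x\le\min\{t,n/2\}$, and put $g=\lfloor x/s\rfloor\le\tau/s$. We have
\[
P(x)^{1/x}=q^g\prod_{j=1}^g(1+q^{-js})^{1/x}.
\]
If $g=\tau/s$, then $x\ge\tau$ and this is at most $P(\tau)^{1/\tau}$. If $g<\tau/s$, it is at most $2q^g\le q^{\tau/s}\le P(\tau)^{1/\tau}$. Hence $\prod_jP(\mu_j)\le P(\tau)^{t/\tau}$.

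For equality, use Lemma~\ref{lem:conj} with $\sigma=s$ and $\nu=\tau/s$ in each of $t/\tau$ blocks, and fill all other entries with zeros.
\end{proof}

\section{Exponential Rate in the Rank Metric}
Now let $\ell=1$ and $r\le n$, and keep $q$ and $m$ fixed. Put $c=n-r$ and
\[
\Psi(\rho)=(2\rho-k)n+
\begin{cases}\rho(k-\rho)/s,&\rho\le k,\\ \rho(k-\rho),&\rho\ge k.\end{cases}
\]
We will compare $\log_qN_r^{(1,n)}(m,k)$ with the maximum of $\Psi(r+e)-mec$ over
\begin{equation}\label{eq:range}
0\le e\le c,\qquad (m-2)e\le2r-k .
\end{equation}

\subsection{Plans and their cost}
Fix centers at pairwise distance at least $k$, and let $\mathcal I$ be the intersection of their balls. A \emph{plan} for $Y\in\mathcal I$ is a rule which, given the moves so far, names the next move type, a set of accepted outcomes and a cost $\kappa$. Every accepted outcome must agree with $Y$. The named move must have an accepted outcome with probability at least $q^{-\kappa}/2$. The cost of the plan is the largest total cost of a run of $n$ accepted moves.

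\begin{lemma}[Counting by plans]\label{lem:plan}
If every $Y\in\mathcal I$ has a plan of cost at most $\Lambda$, then $|\mathcal I|\le(2m^2+2)^nq^\Lambda$.
\end{lemma}
\begin{proof}
Make $n$ moves of independent, uniformly random types, and fix $Y$ and its plan. Suppose that $j$ moves remain and that every accepted continuation costs at most $\Lambda'$. By induction on $j$, the plan is followed to the end with probability at least $(2m^2+2)^{-j}q^{-\Lambda'}$. So $Y$ is output with probability at least $(2m^2+2)^{-n}q^{-\Lambda}$. These probabilities sum to at most one.
\end{proof}

A blind move costs $n$. A single move that accepts at least half of a subspace $K\subseteq\ker(Y-X_i)$ costs $\codim K$. If $K_i\cap(K_j+D)\not\subseteq D$, then at least half of this subspace lies outside $D$. A double move accepting these vectors costs the number in Lemma~\ref{lem:forced}.

\subsection{Removing private directions}
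Fix $Y\in\mathcal I$ and subspaces $K_i^0\subseteq\ker(Y-X_i)$ of dimension $c$. Put $R_i=K_i^0\cap\sum_{j\ne i}K_j^0$ and $e=\min_i(c-\dim R_i)$, and relabel so that $i=1$ attains the minimum. Choose $K_i$ of dimension $c-e$ with $R_i\subseteq K_i\subseteq K_i^0$, and let $Z=\sum_iK_i$. The kernel of the sum map $\bigoplus_iK_i^0\to V$ lies in $\bigoplus_iR_i$. Together with $K_1=R_1$, this gives
\begin{equation}\label{eq:Z}
Z=\sum_{i\ge2}K_i,\qquad\dim\sum_iK_i^0=\dim Z+me .
\end{equation}
Each $K_i$ has codimension $\rho=r+e$. Define
\begin{gather*}
a=\codim Z,\quad b=2\rho-k-a,\quad h=\rho-a,\\
\gamma=\rho-b=k-\rho+a,\quad\eta=\max_{i\ne j}\dim Z/(K_i+K_j).
\end{gather*}
Then $h=\dim Z/K_i$ for every $i$, and
\begin{equation}\label{eq:id}
\gamma h=\rho(k-\rho)+ab .
\end{equation}
Lemma~\ref{lem:forced} with $D=0$ gives $\eta\le b$, and \eqref{eq:Z} gives $a\ge me$. Therefore
\begin{equation}\label{eq:eta}
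0\le\eta\le b\le2r-k-(m-2)e ,
\end{equation}
so $e$ satisfies \eqref{eq:range}.

Our plans first reach $D=Z$. During this part, a single move into some $K_i$ costs $\rho=b+\gamma$, and a double move costs
\begin{equation}\label{eq:double}
b-\dim Z/(K_i+K_j+D)\le b .
\end{equation}
They then make $me$ single moves into the spaces $K_i^0$, at cost $r$ each, and finish with $a-me$ blind moves. These last $a$ moves cost $an-mec$. If $M$ of the first $n-a$ moves are single and the others are double, the total cost is thus at most
\begin{equation}\label{eq:cost}
(2\rho-k)n-ab+\gamma M-mec .
\end{equation}

\subsection{Two plans}
\begin{lemma}[Basic plan]\label{lem:A}
There is a plan for $Y$ of cost at most $(2\rho-k)n+\rho(k-\rho)-mec$.
\end{lemma}
\begin{proof}
By \eqref{eq:id} and \eqref{eq:cost}, we need $\gamma M\le\gamma h$. If $\gamma\le0$, use only single moves, so that $M=n-a\ge h$.

If $\gamma>0$, make a double move whenever $D$ is not closed. If $D\ne Z$ is closed, \eqref{eq:Z} gives $i\ge2$ with $K_i\not\subseteq D$. Make a single move accepting $K_i\setminus D$. Since $D$ is closed, this move increases $\dim(K_1+D)$. Hence $M\le\dim Z/K_1=h$.
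\end{proof}

To gain the factor $1/s$, we must first arrange the spanning hypothesis of Lemma~\ref{lem:gap}. This takes up to about $2\eta$ single moves, which we offset by the discount in \eqref{eq:double}.

\begin{lemma}[Refined plan]\label{lem:B}
If $\rho\le k$, there is a plan for $Y$ of cost at most
\[
\Psi(\rho)-mec+\eta(2k-n)+msn .
\]
\end{lemma}
\begin{proof}
We reach $Z$ in four phases.

\emph{Phase 1.} Take a pair $(i,j)$ attaining $\eta$. While $D\subseteq K_i\cap K_j$, we have $K_i\cap(K_j+D)=K_i\cap K_j$. So double moves for $(i,j)$ lead to $D=K_i\cap K_j$. There are $n-2\rho+a+\eta$ of them, and each costs $b-\eta$. This saves at least $\eta(n-2\rho+a)$ in \eqref{eq:cost}.

\emph{Phase 2.} While $K_1+K_2+D\ne Z$, choose $K_l$ not contained in this sum, and make a single move accepting $K_l\setminus(K_1+K_2+D)$. There are $M_2\le\eta$ such moves, and each increases $\dim(K_2+D)$.

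\emph{Phase 3.} For $i\ge3$, let $\delta_i=\dim Z/(K_1+K_i+D)\le\eta$. While some $\delta_i$ is positive, make a single move for the index $2$, as follows. Since now $K_1+K_2+D=Z$, a fraction $q^{-\delta_i}$ of $K_2$ lies in $K_1+K_i+D$. If some $\delta_i>s$, accept the vectors of $K_2$ that lie outside $K_1+K_i+D$ for all such $i$. They form a fraction at least $1-(m-2)q^{-s-1}\ge1/2$, and each of them lowers $\max_i\delta_i$. Otherwise, fix one $i$ with $\delta_i>0$ and accept $K_2\setminus(K_1+K_i+D)$. This phase has at most $\eta+ms$ moves.

\emph{Phase 4.} Now $K_1+K_i+D=Z$ for all $i\ge2$. Make a double move whenever $D$ is not closed. If $D\ne Z$ is closed, make a single move accepting $K_2\setminus D$. This set is nonempty. Otherwise $K_1+D=Z$, so closedness gives $K_i\subseteq D$ for all $i\ge2$, and $D=Z$ by \eqref{eq:Z}. By Lemma~\ref{lem:gap}, each single move and the double moves after it together raise $\dim(K_2+D)$ by at least $s$. So this phase has at most $(h-M_2)/s$ single moves.

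In total, $M\le h/s+(2-1/s)\eta+ms$. We have $0\le\gamma\le n$. By \eqref{eq:id}, \eqref{eq:cost} and the saving in Phase~1, the cost exceeds $\Psi(\rho)-mec+msn$ by at most
\begin{align*}
&-\left(1-\tfrac1s\right)ab+\eta\left[\left(2-\tfrac1s\right)(k-\rho+a)-(n-2\rho+a)\right]\\
&\qquad=\eta(2k-n)-\left(1-\tfrac1s\right)a(b-\eta)-\tfrac1s\eta(k-\rho).
\end{align*}
Both subtracted terms are nonnegative, by \eqref{eq:eta} and $\rho\le k$.
\end{proof}

\subsection{The construction}
We use two standard facts about $j$ independent uniform vectors in a space of dimension at least $j$ over a finite field. First, they are linearly independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Second, over $\F_q$ their rank is below $j-\Delta$ with probability at most $2q^{-\Delta}$, because their expected number of linear relations is at most $2$.

\begin{lemma}[Partial conjugations]\label{lem:lower}
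Let $k\le n$, and let $t$, $r$ and $e$ be multiples of $s$. If $e$ satisfies \eqref{eq:range} and $me\le k$, then
\[
\log_qN_r^{(1,n)}(m,k)\ge\Psi(r+e)-mec-O(n).
\]
\end{lemma}
\begin{proof}
Write $V=J\oplus W$, where $W$ is the space of Section~\ref{sec:centers} with $\sigma=s$ and $\nu=t/s$. Let $X_i$ be zero on $J$ and $\lambda_i$ on $W$. The pairwise distances equal $k$. Put $\rho=r+e$ and
\[
u=\max\{k-\rho,0\},\quad p=n-\rho-u,\quad g=\rho-u-me .
\]
The hypotheses give $0\le p\le n-k$, $g\ge0$ and $2u+me\le k$. Also $p+2u+me+g=n$.

Choose the following data uniformly and independently:
\begin{itemize}
\item $p$ vectors of $J$, with span $K$;
\item $u/s$ vectors of $W$, with $\F_{Q^2}$-span $U$;
\item for each $i$, $e$ vectors of $V$, with span $E_i$;
\item $g$ vectors of $V$, called the values.
\end{itemize}
With probability at least $1/64$, the sum $K+U+\sum_iE_i$ has the full dimension $n-g$. In that case define $Y$ to be zero on $K$, the conjugation attached to the chosen basis on $U$, and $X_i$ on $E_i$. Pick a basis of a complement by a fixed rule that ignores the values, and let $Y$ map it to the values.

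By Lemma~\ref{lem:conj}, $Y$ agrees with $X_i$ on a subspace $U_i\subseteq U$ of dimension $u$, and $U=U_i\oplus U_j$ for $i\ne j$. So $\ker(Y-X_i)$ contains $L_i=K\oplus U_i\oplus E_i$, which has dimension $c$. Hence $Y$ lies in all $m$ balls.

The image of $Y-X_i$ is spanned by three parts. The first is a $u$-dimensional subspace of $W$. The second consists of the images under $X_j-X_i$ of the chosen vectors of $E_j$, for $j\ne i$. These are $(m-1)e\le k-u$ uniform vectors of $W$. The third consists of $g$ translates of the values, which are uniform in $V$. The three counts add up to $r\le n$. Apply the second fact to the last two parts, each modulo what precedes it. The probability that $Y$ is defined and some $\rk(Y-X_i)$ is below $r-2\Delta$ is then at most $4mq^{-\Delta}$. Fix a constant $\Delta$ making this at most $1/128$. For at least $1/128$ of all data, which we call good, $Y$ is defined and each $L_i$ has codimension at most $2\Delta$ in $\ker(Y-X_i)$.

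It remains to bound the number of good data that give the same $Y$. We have
\[
K=L_1\cap L_2,\qquad U_1=W\cap L_1\cap(L_2+L_3).
\]
Replacing each $L_i$ by $\ker(Y-X_i)$ gives spaces that depend only on $Y$ and have dimensions $p+O(1)$ and $u+O(1)$. They contain the first two groups of vectors, respectively, since $\lambda_1=1$. The vectors spanning $E_i$ lie in $\ker(Y-X_i)$, and $Y$ then determines the values. So each $Y$ arises at most $q^{p^2+u^2/s+mec+O(n)}$ times.

There are $q^{p(n-k)+ku/s+(me+g)n}$ data in all. The logarithm of the number of distinct $Y$ is therefore at least
\[
p(n-k-p)+u(k-u)/s+(\rho-u)n-mec-O(n).
\]
Both for $\rho\le k$ and for $\rho\ge k$, the first three terms sum to $\Psi(\rho)$.
\end{proof}

\subsection{Main theorem: the rate formula}
Let $\psi(x)=2x-\beta+\min\{x(\beta-x),\,x(\beta-x)/s\}$ be the normalized form of $\Psi$. Define
\[
F_m(\alpha,\beta)=\max_{0\le\epsilon\le\epsilon_0}\bigl[\psi(\alpha+\epsilon)-m\epsilon(1-\alpha)\bigr],
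\]
where $\epsilon_0=\min\{1-\alpha,(2\alpha-\beta)/(m-2)\}$.

\begin{theorem}[Rate of the $m$-ball intersection]\label{thm:rate}
Fix $q$, $m\ge3$, $0<\beta\le1$ and $\beta/2\le\alpha<1$. Let $r=\alpha n+O(1)$, and let $k=\beta n+O(1)$ be even with $k\le\min\{n,2r\}$. If $m\le q+1$, or $\beta\le1/2$, or $\alpha\ge\beta$, or $\alpha=\beta/2$, then
\[
\log_qN_r^{(1,n)}(m,k)=F_m(\alpha,\beta)\,n^2+O(n).
\]
In all other cases the right side is a lower bound, and adding $(2\alpha-\beta)(2\beta-1)n^2$ to it gives an upper bound.
\end{theorem}
\begin{proof}
The maximum of $\Psi(r+e)-mec$ over real $e$ satisfying \eqref{eq:range} is $F_m(\alpha,\beta)n^2+O(n)$.

For the upper bounds, apply Lemma~\ref{lem:plan}. If $m\le q+1$ then $s=1$, and if $\alpha\ge\beta$ then $\rho\ge k-O(1)$. In both cases Lemma~\ref{lem:A} gives cost at most $\Psi(\rho)-mec+O(n)$. In general, use Lemma~\ref{lem:A} when $\rho>k$ and Lemma~\ref{lem:B} when $\rho\le k$. By \eqref{eq:eta}, the extra term $\eta(2k-n)$ is at most $(2r-k)\max\{2k-n,0\}$. This is $O(n)$ if $\beta\le1/2$ or $\alpha=\beta/2$.

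For the lower bound, let $e^*$ be a real maximizer. If a feasible $e$ has $me>k$, then $2(r+e)-k\ge me>k$, so $r+e>k$. The derivative of the objective at $e$ is then
\[
k-2e-(m-2)c\le k-me<0 .
\]
Hence $me^*\le k$.

Let $n$ be large, and choose $s\le\sigma<2s$ with $\sigma\equiv t\pmod s$. By \eqref{eq:pad}, we may replace $(n,r,t)$ by $(n-2\sigma,r-\sigma,t-\sigma)$, so that $s\mid t$. Next, round $r$ down to a multiple of $s$, which keeps $r\ge t$. Finally, let $e\le e^*$ be the largest multiple of $s$ that satisfies \eqref{eq:range} and $me\le k$ for the new parameters. Every parameter has moved by $O(1)$, so the objective has moved by $O(n)$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\section{Evaluation and Critical Behavior}
If $m\le q+1$ or $\alpha\ge\beta$, the objective is quadratic. With $\theta=\beta-(m-2)(1-\alpha)$, we get
\[
F_m(\alpha,\beta)=2\alpha-\beta+\alpha(\beta-\alpha)+\epsilon(\theta-\epsilon),
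\]
where $\epsilon$ is the point of $[0,\epsilon_0]$ nearest to $\theta/2$. For $m=3$, this is the rank-metric counterpart of the rate in~\cite{VWV}.

Next let $\beta/2\le\alpha\le\beta\le1/2$, and let $x\ge\alpha$. If $s=1$ or $x>\beta$, then $\psi'(x)=2(1-x)+\beta\le3(1-\alpha)$. If $s\ge2$ and $x<\beta$, then $m\ge4$ and $\psi'(x)\le2\le4(1-\alpha)$. So $\epsilon=0$ is optimal, and
\[
F_m(\alpha,\beta)=2\alpha-\beta+\frac{\alpha(\beta-\alpha)}{\lceil\log_q(m-1)\rceil}.
\]
For $\alpha<\beta$, this rate drops exactly when the list size $m-1$ passes a power of $q$, and it never reaches its limit $2\alpha-\beta$.

Some restriction in Theorem~\ref{thm:rate} is necessary. Take $q=7$, $\alpha=3/4$ and $11/12<\beta<1$. As $\psi'\le2$ on $[\alpha,1]$, the choice $\epsilon=0$ is optimal for $m=8$ and $m=9$. Hence
\[
F_8-F_9=\alpha(\beta-\alpha)/2>(1-\alpha)^2 .
\]
We claim that nine balls achieve a rate of at least $F_8-(1-\alpha)^2$, which exceeds $F_9$.

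To see this, take eight optimal centers for the distance $k+2\Delta$, with $\Delta$ a large constant, and let $\mathcal I$ be their intersection. For $Y\in\mathcal I$, the triangle inequality gives $\rk(Y-X_i)\ge k+2\Delta-r$. Let $A$ be a uniform matrix vanishing on a uniform $c$-dimensional subspace $H$. We may generate $H$ by $c$ uniform vectors conditioned on independence. By the two facts above, $\dim(Y-X_i)H\ge k+\Delta-r$ except with probability $O(q^{-\Delta})$. On a complement of $H$ the map $Y+A-X_i$ is uniform, so its total rank is at least $k$ except with probability $O(q^{-\Delta})$. Thus, with probability at least $1/8$, the matrix $A$ has rank $r$ and $Y+A$ is an admissible ninth center. Each matrix of rank $r$ occurs with probability at most $q^{-cr-rn}=q^{c^2-n^2}$. So $B_r(Y)$ contains at least $q^{n^2-c^2}/8$ admissible centers. By averaging, the ball around some admissible center contains at least $|\mathcal I|q^{-c^2}/8$ points of $\mathcal I$, which proves the claim.

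At the critical radius, $m$ need not be fixed. For $s\le t\le n/2$, Lemmas~\ref{lem:median} and~\ref{lem:conj}, with the padding \eqref{eq:pad} for $s\le\sigma<2s$, give
\[
q^{t^2/s-4t}\le N_t^{(1,n)}(m,2t)\le3q^{t^2/s}.
\]
So for fixed $q$ and $t$ linear in $n$, even a list of polynomial size needs $2^{\Omega(n^2/\log n)}$ reads in the worst case.

Finally, we return to the critical window of~\cite{VWV}, with a fixed alphabet and growing length.

\begin{theorem}[Threshold for the collapse]\label{thm:window}
Fix $q$, $n$, $m\ge3$ and an integer $C\ge0$. If $m\ge q^{\lfloor n/2\rfloor}+2$, then, uniformly in $t$,
\[
N_{t+C}^{(\ell,n)}(m,2t)=O(\ell^{mC}).
\]
If $m\le q^{\lfloor n/2\rfloor}+1$ and $\ell\ge t/s+ms$, then
\[
N_{t+C}^{(\ell,n)}(m,2t)\ge(q^s+1)^{\lfloor t/s\rfloor}.
\]
\end{theorem}
\begin{proof}
In the first case $s>\lfloor n/2\rfloor$, so each block has at most one median by Lemma~\ref{lem:median}. For a common point $y$, define the excess of block $j$ as
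\[
(m-1)\sum_i\rk\bigl(y^{(j)}-x_i^{(j)}\bigr)-\sum_{i<i'}\rk\bigl(x_i^{(j)}-x_{i'}^{(j)}\bigr).
\]
It is the total slack in $\binom m2$ triangle inequalities, so it is nonnegative and vanishes exactly at a median. The excesses sum to at most $m(m-1)C$. Hence only $O(1)$ blocks have no median, and their positions do not depend on $y$. In every other block the excess is a multiple of $m-1$, so $y$ differs from the median in at most $mC$ of them. This leaves $O(\ell^{mC})$ choices for $y$.

In the second case $2s\le n$. Use Lemma~\ref{lem:conj} with $\sigma=s$ and $\nu=1$ in each of $\lfloor t/s\rfloor$ blocks. Give each center $t-s\lfloor t/s\rfloor$ further blocks in which it has rank one and the other centers are zero. Let all remaining entries be zero. Any choice of conjugations in the first blocks, extended by zeros, has distance $t$ from every center.
\end{proof}

If $2t=\beta\ell$ with $0<\beta\le1$, the length condition holds for large $\ell$, and two balls can always share $\binom{2t}t$ points. So the least list size for which polynomially many reads suffice is exactly $q^{\lfloor n/2\rfloor}+1$.

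For $n=1$ and $m=3$, the first part of Theorem~\ref{thm:window} recovers the bound $O(\ell^{3C})$ of~\cite{VWV}. Its degree cannot be lowered when $t\le\ell/3$ is linear in $\ell$. Take centers with disjoint supports of size $t$. The $\binom tC^3$ words that copy each center on $C$ positions of its support, and vanish elsewhere, lie in all three balls.

\end{document}
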